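\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Exact PID stability regions]{Exact PID Stability Regions for a Class of Arbitrary-Order Time-Delay Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For time-delay plants of arbitrary order, the Hermite--Biehler approach gives only a necessary condition on the proportional gain of a stabilizing PID controller. This note determines the exact range of that gain, and an explicit necessary and sufficient condition of stabilizability, for a class of plants of arbitrary order. The class contains every plant with real poles and no zeros. It also admits well-damped complex poles and real right half-plane zeros that are fast enough relative to the poles. When nonempty, the range is a single interval with explicit ends, and the stabilizing set is contractible. The same range is obtained for stable plants with other zeros, under a magnitude condition and a curvature condition. No finite list of intervals describes the range for all plants: the range has finitely many components when the relative degree is at least two, but we construct a plant of relative degree one for which it has infinitely many.
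\end{abstract}

\maketitle

\section{Introduction}

We study the unity feedback loop formed by the process and the controller
\begin{equation}\label{eq:plant}
P(s)=K\,\frac{\prod_{i=1}^{m}(1+Z_is)}{\prod_{i=1}^{n}(1+T_is)}\,e^{-Ls},
\qquad C(s)=K_p+\frac{K_i}{s}+K_ds .
\end{equation}
Here $K\neq0$, $L>0$ and $m\le n-1$. The time constants are nonzero, and they are real or occur in conjugate pairs. The fraction is reduced and has no zero or pole on the imaginary axis. Its number of right half-plane poles is denoted by $\nu$.

For first-order plants, Silva, Datta and Bhattacharyya \cite{SDB} found which plants can be stabilized, the exact range of $K_p$, and the stabilizing pairs $(K_i,K_d)$ for each $K_p$. Second-order plants are treated in \cite{Wang,Farkh}. Martelli \cite{M} proposed the same three steps for arbitrary order, on the basis of a version of the Hermite--Biehler Theorem \cite[Theorem 4.1]{M}. His first two steps rest on a count of real roots. The count is a necessary condition, and it does not guarantee that the third step returns any controller.

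The conditions on $K_p$ in the general theories of Bajcinca \cite{B} and Hohenbichler \cite{H} are also only necessary. A stable polygon may shrink to a point inside a candidate interval, and such points have to be computed plant by plant. The choice of the relevant frequencies is listed as an open issue in \cite{B}. The recent methods of \cite{An,Gul} likewise compute the regions of one given plant. Explicit stabilizability conditions are known for all-pole plants with one \cite{LWX} or two \cite{NR} unstable poles, and for some unstable plants with zero dynamics \cite{LW}.

This note proves exact forms of the steps of \cite{M} for a class of plants of every order, and shows that a restriction on the plant is unavoidable. Section 2 collects the notation and two lemmas. Section 3 contains the main result, Theorem \ref{thm:main}. Under its hypotheses (A)--(C), which hold for all plants with real poles and no zeros, it gives the stabilizability condition, the exact range of $K_p$ and the whole stabilizing set. For plants of this class with no zeros, order at least two and well-damped poles, Theorem \ref{thm:seven} finds the range of $K_d$ for given $(K_p,K_i)$ from at most seven frequencies. Section 4 extends the exact range to a class of stable plants with left half-plane zeros. It then shows that the range can consist of infinitely many intervals, and that this happens only in relative degree one. Section 5 concludes.

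The stabilizability condition overlaps with \cite{LWX,NR,LW}, and no novelty is claimed for it on the plants treated there. Lemma \ref{lem:count} is a form of the known signature count; see \cite{Ou,H}. The ideas of differentiating a stable characteristic function and of starting from a multiple real root appear in \cite{Bal}. Hohenbichler \cite{H} observed that one section of the stabilizing set of a neutral loop can have infinitely many vertices. Our example uses this accumulation of boundary lines to split the range of $K_p$ itself.

\section{Preliminaries}

We use the normalization of \cite{M}, except that the sign $\varepsilon=(-1)^\nu$ is absorbed into the gains. Thus $\sigma=Ls$, $t_i=T_i/L$, $z_i=Z_i/L$, $h=\varepsilon KK_p$, $h_i=\varepsilon KK_iL$ and $h_d=\varepsilon KK_d/L$. With $N(\sigma)=\prod(1+z_i\sigma)$, put
\begin{equation}
\phi(\sigma)=\varepsilon e^{\sigma}\,\frac{\prod(1+t_i\sigma)}{N(\sigma)},\qquad
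H(\sigma)=\sigma\phi(\sigma)+h_i+h\sigma+h_d\sigma^2 .
\end{equation}
The closed-loop poles are the zeros of $H$. Throughout, $x=y^2$. Define real functions $g$, $b$ and $\mu$ by
\begin{equation}
\phi(jy)=-g(x)-jy\,b(x),\qquad
\mu(x)=g^2+xb^2=\frac{\prod(1+t_i^2x)}{\prod(1+z_i^2x)} .
\end{equation}
The function $\varepsilon g(y^2)$ is $G_1(y)$ of \cite{M}. We have
\begin{equation}\label{eq:Hjy}
H(jy)=F(x)+jy\,[h-g(x)],\qquad F(x)=h_i-x\,[h_d-b(x)] .
\end{equation}
At a positive root of $g=h$ we have $b^2=R_h$, where
\[
R_h(x)=\frac{\mu(x)-h^2}{x}.
\]
Near the origin, $\varepsilon\phi=1+\Phi_1\sigma+\frac12\Phi_2\sigma^2+\cdots$, with
\begin{equation}
\Phi_1=1+\sum t_i-\sum z_i,\qquad \Phi_2=\Phi_1^2-\mu'(0),\qquad \mu'(0)=\sum t_i^2-\sum z_i^2 .
\end{equation}

Let $\kappa=\lim_{y\to\infty}|\phi(jy)|/y$, which is finite only for $m=n-1$. As usual, $(h,h_i,h_d)$ is \emph{stabilizing} if $|h_d|<\kappa$ and $H$ has no zero with $\re\sigma\ge0$. These triples form the set $\cS$. Its projection on the $h$-axis is the \emph{gain range} $\cK$. On $\cS$ we have $h_i>0$, because $NH\to+\infty$ along the positive axis. A PD pair $(h,d)$ is called stabilizing if $|d|<\kappa$ and $\phi+h+d\sigma$ has no zero with $\re\sigma\ge0$.

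For parameters in a compact subset of $\{|h_d|<\kappa\}$, we have $|H/(\sigma\phi)-1|\le c<1$ for all large $\sigma$ with $\re\sigma\ge0$. Hence zeros enter the right half-plane only through the imaginary axis, and $\cS$ is open. If $(h,d)$ is a stabilizing pair, then $h\in\cK$: a small $h_i$ of suitable sign moves the simple zero of $\sigma(\phi+h+d\sigma)$ at the origin to the left.

We use the Principle of the Argument in the following form. Let $\rho$ be a real meromorphic function with $|\rho-1|\le c<1$ for large $\sigma$ in $\re\sigma\ge0$. Suppose that it has order $p\in\mathbb Z$ at the origin and no other zero or pole on the imaginary axis. Let $\alpha(y)$, $y>0$, be the continuous argument of $\rho(jy)$ with $|\alpha|<\pi/2$ for large $y$. Then, in the open right half-plane,
\begin{equation}\label{eq:arg}
\#\text{zeros}-\#\text{poles}=\frac{\alpha(0+)}{\pi}-\frac p2 .
\end{equation}

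Let $\theta(y)$ be the continuous argument of $\varepsilon\phi(jy)$ with $\theta(0)=0$. Since $\theta'\to1$, for each large integer $r$ there is one $Y_r$ with $\theta(Y_r)=r\pi$. Since $g=-\varepsilon\sqrt\mu\cos\theta$, the equation $g=h$ has exactly one root $y$ in $(Y_r,Y_{r+1})$ for large $r$. This root is simple and close to the midpoint, uniformly for bounded $h$.

Let $x_1<x_2<\cdots$ be the positive points where $h-g$ changes sign, and write $b_k=b(x_k)$. Let $N_r$ be the number of these points below $Y_r^2$. Put $\delta=0$ if $g<h$ immediately to the right of $0$, and $\delta=1$ otherwise. The integer
\[
E(h)=N_r-r-\nu-\delta
\]
does not depend on $r$ for large $r$.

\begin{lemma}\label{lem:count}
Let $h_i>0$, $|h_d|<\kappa$ and $H(jy)\ne0$ for all real $y$. Let $V$ be the number of points $x_k$ at which $H(jy)$ crosses the real axis clockwise about the origin. Then $H$ has $2V-E(h)$ zeros in the right half-plane. In particular $E(h)\ge0$ on $\cK$.

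If $h>-\varepsilon$, $E(h)=0$ and the positive roots of $g=h$ are simple, then the section of $\cS$ at $h$ is the convex, possibly empty, set
\begin{equation}\label{eq:section}
h_i>0,\qquad |h_d|<\kappa,\qquad (-1)^k\Big(b_k+\frac{h_i}{x_k}-h_d\Big)>0\quad(k\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Let $N_z$ be the number of zeros, and let $\Psi(y)$ be the continuous argument of $H(jy)$ with $\Psi(0)=0$. Applying \eqref{eq:arg} to $H/(\sigma\phi)$, with $p=-1$, gives
\[
\Psi=\theta+\alpha+(\nu-N_z+\tfrac12)\pi .
\]
So $\lfloor\Psi(Y_r)/\pi\rfloor=r+\nu-N_z$ for large $r$. On the other hand, $\lfloor\Psi/\pi\rfloor$ starts at $-\delta$. It gains one at each counterclockwise crossing and loses one at each clockwise crossing. This proves the formula. In the last assertion, the inequalities indexed by $k$ say that $H(jy)\neq0$ for $y>0$ and that $V=0$.
\end{proof}

Theorem 4.1 of \cite{M} corresponds to the case $V=E=0$. The difficulty is to decide whether the infinite system \eqref{eq:section} has a solution. For this we use the following hypothesis, which does not involve the delay.
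\begin{enumerate}
\item[(A)] The function $\mu$ is nondecreasing and convex on $[0,\infty)$.
\end{enumerate}
Under (A) the rational function $\mu$ is strictly increasing, and $(\mu-1)/x$ is nondecreasing. Since $x_2b_2^2=\mu(x_2)-h^2>\mu(x_1)-h^2\ge0$, and since $R_h$ is strictly increasing for $h>1$, we obtain
\begin{equation}\label{eq:A}
b_2\ne0\ \text{ for every } h,\qquad |b_1|<|b_2|\ \text{ for } h>1 .
\end{equation}

\begin{lemma}\label{lem:cont}
Assume (A), and let $(h_0,d_0)$ be a stabilizing pair with $-\varepsilon<h_0<h^*$. Suppose that, for $h\in[h_0,h^*)$, the points $x_1,x_2$ are the two smallest positive roots of $g=h$, depend continuously on $h$, and satisfy $b_2>\max(b_1,0)$. Suppose also that at $h=h_0$ we have $b_1<d_0<b_2$, and either $d_0=0$ or $|b_1|<b_2$. Then for each $h\in[h_0,h^*)$ there is a stabilizing pair $(h,d)$ with $d^2<R_h(x)$ for all $x\ge x_2$.
\end{lemma}

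\begin{proof}
The function $\omega(h)=\inf_{x\ge x_2}R_h(x)$ is continuous. It satisfies $0<\omega\le\kappa^2$, because $R_h$ is positive on $[x_2,\infty)$ and tends to $\kappa^2$. Put
\[
\Omega=\{(h,d):\ h_0\le h<h^*,\ b_1<d<b_2,\ d^2<\omega(h)\}.
\]
If $|b_1|<b_2$, the convex function $\mu-h^2-b_2^2x$ is negative at $x_1$ and zero at $x_2$, so it is positive beyond $x_2$. Then $\omega=b_2^2$, and the section of $\Omega$ at $h$ is $(b_1,b_2)$. Otherwise $b_1<0<b_2$, and the section contains $d=0$. The sections are therefore nonempty intervals with continuous ends. Hence $\Omega$ is connected, and it contains $(h_0,d_0)$.

On $\Omega$ we have $|d|<\kappa$ and $\phi(0)+h>0$. A zero $jy\ne0$ of $\phi+h+d\sigma$ requires $g(x)=h$ and $b(x)=d$. This is impossible at $x_1$ because $d>b_1$, and for $x\ge x_2$ because $d^2<R_h(x)$. So every pair in $\Omega$ is stabilizing.
\end{proof}

\section{Process transfer function without left half-plane zeros}

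Put $z=\max|z_i|$, with $z=0$ and $1/z=\infty$ when $m=0$. In addition to (A), we assume the following.
\begin{enumerate}
\item[(B)] The zeros of the plant, if any, are real and positive. Its right half-plane poles, if any, are real and smaller than every zero.
\item[(C)] If $\nu=2$, and $-\tau_1,-\tau_2$ are the two negative $t_i$, then every nonreal pole has damping ratio at least $1/\sqrt2$, and
\[
(1+z^2x)\,\mu(x)\ge(1+\tau_1^2x)(1+\tau_2^2x)\qquad(x\ge0).
\]
\end{enumerate}
For $\nu\neq2$, hypothesis (C) is void. The next lemma gives a class in which the hypotheses can be read off the time constants.

\begin{lemma}\label{lem:class}
Suppose that the zeros are real and that every nonreal pole has damping ratio at least $1/\sqrt2$. Order the real $t_i$, and the $z_i$, by decreasing modulus. If $m\ge1$, suppose that at least $m+1$ of the $t_i$ are real and that
\[
|z_i|\le|t_{i+1}|\qquad(1\le i\le m).
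\]
Then (A) holds, and (B) implies (C). In particular, every plant with real poles and no zeros satisfies (A)--(C).
\end{lemma}

\begin{proof}
For $m\geq1$ put
\[
\mu_1=(1+t_1^2x)\prod_{i\le m}\frac{1+t_{i+1}^2x}{1+z_i^2x},\qquad
a_i=\frac{t_i^2}{1+t_i^2x},\qquad c_i=\frac{z_i^2}{1+z_i^2x},
\]
and $e_i=a_{i+1}-c_i\ge0$. Then $\mu_1'/\mu_1=a_1+\sum e_i>0$, and
\[
\frac{\mu_1''}{\mu_1}=\Big(a_1+\sum e_i\Big)^2-a_1^2-\sum e_i(a_{i+1}+c_i)\ge\sum e_i(2a_1-a_{i+1}-c_i)\ge0 .
\]
Each remaining real pole or conjugate pair contributes to $\mu$ a polynomial with nonnegative coefficients. A product of positive, nondecreasing, convex functions has the same properties, so (A) holds.

If $\nu=2$ and $i\ge2$, at least $i-1$ positive time constants are not smaller than $|z_i|$. Thus $z_2,\dots,z_m$ can be matched with distinct positive time constants of at least the same modulus. This gives (C).
\end{proof}

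\begin{theorem}\label{thm:main}
Assume (A), (B) and (C), and put $\Sigma=(\sum T_i^2-\sum Z_i^2)^{1/2}$.
\begin{enumerate}
\item[(a)] A stabilizing PID controller exists if and only if one of the following holds:
\begin{itemize}
\item $\nu=0$;
\item $\nu=1$ and $\Phi_2<0$, that is, $\left|L+\sum T_i-\sum Z_i\right|<\Sigma$;
\item $\nu=2$ and $\Phi_1<0<\Phi_2$, that is, $L+\sum T_i-\sum Z_i<-\Sigma$.
\end{itemize}
\item[(b)] In these cases, with $x^*$ the smallest positive zero of $g'$,
\[
\cK=(-\varepsilon,\,h^*),\qquad h^*=g(x^*).
\]
Every $h\in\cK$ also belongs to a stabilizing PD pair.
\item[(c)] In these cases the section of $\cS$ at each $h\in\cK$ is the nonempty convex set \eqref{eq:section}, and $\cS$ is contractible.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first rests on the following theorem of Pontryagin \cite[Theorem 13.7]{BC}. Let $p_0,p_1$ be real polynomials with $\deg p_0\le\deg p_1$, and let all zeros of $p_1(\sigma)e^\sigma+p_0(\sigma)$ have negative real part. Write its value at $jy$ as $f_1(y)+jf_2(y)$. Then the zeros of the real entire functions $f_1,f_2$ are real, simple and interlacing, and $f_1f_2'-f_2f_1'>0$ on the real line.

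\begin{lemma}\label{lem:HB}
Assume (B). Let $W=H$ for a stabilizing triple, or $W=\phi+h+d\sigma$ for a stabilizing pair. Write $W(jy)=u(x)+jy\,v(x)$.
\begin{enumerate}
\item[(i)] We have $u(0),v(0)>0$. The zeros $\xi_k$ of $u$ and $\eta_k$ of $v$ are simple, and $0<\xi_1<\eta_1<\xi_2<\eta_2<\cdots$.
\item[(ii)] All Taylor coefficients of $W$ at $0$ are positive.
\item[(iii)] Each of $u$ and $v$ has no critical point between $0$ and its first zero, and exactly one between two consecutive zeros.
\item[(iv)] The ratio $v/u$ is strictly increasing on $(\xi_1,\xi_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zeros of $N(-\sigma)$ are negative, so Pontryagin's theorem applies to $N(\sigma)N(-\sigma)W(\sigma)$. Its value at $jy$ is $\Pi(x)(u+jyv)$, where $\Pi(x)=\prod(1+z_i^2x)$. Also $W(0)>0$, since $NW$ has no zero on $[0,\infty)$ and tends to $+\infty$. This gives (i).

As functions of $x$, both $\Pi u$ and $\Pi v$ are entire of order $1/2$. By Hadamard's theorem they are infinite products:
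\[
u=\frac{u(0)}{\Pi(x)}\prod_k\Big(1-\frac{x}{\xi_k}\Big),\qquad
v=\frac{v(0)}{\Pi(x)}\prod_k\Big(1-\frac{x}{\eta_k}\Big).
\]
Since $W(\sigma)=u(-\sigma^2)+\sigma v(-\sigma^2)$, assertion (ii) follows. The function
\[
\frac{xu'}{u}=\sum_k\frac{x}{x-\xi_k}-\sum_i\frac{z_i^2x}{1+z_i^2x}
\]
vanishes at $0$, and on $x\ge0$ it is strictly decreasing between its poles. The same holds for $v$, which proves (iii).

By interlacing, each partial product of $v/u$ has the form $c_0+\sum c_k/(\xi_k-x)$ with $c_k>0$. So $v/u$ is nondecreasing on $(\xi_1,\xi_2)$. It is analytic and nonconstant, and (iv) follows.
\end{proof}

\begin{lemma}\label{lem:start}
Assume (A)--(C) and one of the conditions in Theorem \ref{thm:main}(a). Put $h_0=-\varepsilon+\eta^2$. Put $d_0=0$ if $\nu=0$, and $d_0=-\varepsilon\Phi_1+\eta$ otherwise. Then $(h_0,d_0)$ is stabilizing for all small $\eta>0$.
\end{lemma}

\begin{proof}
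For $\nu=0$, apply \eqref{eq:arg} to $1+h_0/\phi$, using $|h_0|<1\le|\phi(jy)|$.

For $\nu=1,2$ we have $\varepsilon\Phi_2>0$. Put
\[
W_0=\phi-\varepsilon(1+\Phi_1\sigma)=\tfrac12\varepsilon\Phi_2\sigma^2+\cdots .
\]
It suffices to show that $|\Phi_1|<\kappa$ and that $W_0$ has no zero in $\re\sigma\ge0$ other than the origin. Indeed, the two small zeros of $W_0+\eta\sigma+\eta^2$ are $\eta w+o(\eta)$, where $\frac12\varepsilon\Phi_2w^2+w+1=0$, and they lie in the left half-plane. Write
\[
\rho=\frac{W_0}{\phi}=1-\Lambda,\qquad \Lambda=\frac{1+\Phi_1\sigma}{\varepsilon\phi},
\]
and note that $\rho(jy)\sim-\Phi_2y^2/2$ as $y\to0$.

\emph{Case $\nu=1$.} Here $\mu'(0)>\Phi_1^2$. By convexity, $\kappa>|\Phi_1|$ and $|\Lambda(jy)|<1$ for $y>0$. Hence $\alpha(0+)=0$, and \eqref{eq:arg} with $p=2$ shows that $W_0$ has $\nu-1=0$ zeros in the open right half-plane.

\emph{Case $\nu=2$.} Write
\[
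\phi=\frac{(1-\tau_1\sigma)(1-\tau_2\sigma)}{1-z\sigma}\,\phi_s,\qquad
\ell=\phi_s'(0)>0,\qquad \tau=-\Phi_1=\tau_1+\tau_2-z-\ell>0 .
\]
By (B), $z<\min(\tau_1,\tau_2)$, so $\tau z<\tau_1\tau_2$. With (C) this gives $\kappa>\tau$. Since $\mu'(0)<\tau^2$, convexity yields $y_c>0$ such that $|\Lambda(jy)|\ge1$ on $[0,y_c]$ and $|\Lambda(jy)|<1$ beyond.

The argument $\theta_s$ of $\phi_s(jy)$ satisfies
\begin{equation}\label{eq:thetas}
0<\theta_s'(y)\le\ell\,(1+\ell^2x/2).
\end{equation}
Indeed, the delay and each real factor contribute a positive amount that is largest at $y=0$. A factor $1+c_1\sigma+c_2\sigma^2$ with $0<c_2\le c_1^2/2$ has modulus at least $1$ at $jy$, so it contributes a positive amount not exceeding $c_1(1+c_2x)$. Finally, $c_1\le\ell$.

The argument of $\Lambda(jy)$ is $-\chi(y)$, where
\[
\chi=\theta_s+\arctan\tau y+\arctan zy-\arctan\tau_1y-\arctan\tau_2y>-\pi .
\]
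We claim that $\chi'<0$ on $(0,y_c]$. Put $c=\ell y$ and
\begin{align*}
A&=(\tau_1+\tau_2)y,& B&=\tau_1\tau_2x,& Q&=(1-B)^2+A^2,\\
A_0&=(\tau+z)y=A-c,& B_0&=\tau zx<B,& Q_0&=(1-B_0)^2+A_0^2 .
\end{align*}
On $(0,y_c]$, hypothesis (C) gives $Q\le(1+z^2x)\mu\le Q_0$. Therefore
\[
0<c(A+A_0)\le(1-B_0)^2-(1-B)^2=(B-B_0)(2-B-B_0).
\]
It follows that $B_0<1$, and then that
\[
cA_0\le1,\qquad Q\le1+A_0^2,\qquad B-B_0\ge c\,(A_0+c/2).
\]
Now $y\chi'=y\theta_s'+A_0(1+B_0)/Q_0-A(1+B)/Q$. Using \eqref{eq:thetas} and $Q\le Q_0$, we get
\begin{align*}
Qy\chi'&\le(c+c^3/2)(1+A_0^2)-c-A(B-B_0)\\
&\le(c+c^3/2)(1+A_0^2)-c-c\,(A_0+c)(A_0+c/2)\\
&=\tfrac12c^2A_0\,(cA_0-3)<0 .
\end{align*}
Thus $-\pi<\chi<0$, and so $\im\rho(jy)<0$, on $(0,y_c]$. Beyond $y_c$ we have $\re\rho(jy)>0$. Hence $\alpha(0+)=-\pi$, and \eqref{eq:arg} shows that $W_0$ has $\nu-2=0$ zeros in the open right half-plane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
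\emph{Necessity.} Take a stabilizing triple and put $f=\sigma\phi$. By Lemma \ref{lem:HB}(ii), $f'''=H'''>0$ on $[0,1/z)$. By (B), $f$ has $\nu+1$ zeros in this interval, counted with multiplicity. Rolle's theorem gives $\nu\le2$. Moreover $3\varepsilon\Phi_2=f'''(0)>0$. If $\nu=2$, the increasing function $f''$ vanishes at a positive point of the interval, so $2\Phi_1=f''(0)<0$. This proves necessity in (a).

Next apply parts (i) and (iii) of the lemma to $v=h-g$. They give $h>g(0)=-\varepsilon$ and $\eta_1<x^*<\eta_2$. Hence $h<h^*$.

\emph{Sufficiency.} Take $(h_0,d_0)$ from Lemma \ref{lem:start}, and apply Lemma \ref{lem:HB} with $u=h_0-g$ and $v=d_0-b$. By (iii), $g$ increases on $[0,x^*]$ and decreases on $[x^*,\xi_2]$. So for $h\in[h_0,h^*)$ the two smallest roots $x_1<x_2$ of $g=h$ lie in $[\xi_1,\xi_2]$ and vary continuously.

At $h_0$, interlacing gives $b_1<d_0<b_2$. For $h>h_0$, part (iv) gives
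\[
\frac{b_1-d_0}{h-h_0}<\frac{b_2-d_0}{h-h_0},
\]
so $b_1<b_2$ throughout. At $h_0$ we also have the following.
\begin{itemize}
\item If $\nu=0$, then $b_2>d_0=0$.
\item If $\nu=1$, then $h_0>1$, and $|b_1|<b_2$ follows from \eqref{eq:A} and $b_1<b_2$.
\item If $\nu=2$, then $b_1\to b(0)=-\Phi_1>0$ as $\eta\to0$, so $|b_1|<b_2$ for small $\eta$.
\end{itemize}
By \eqref{eq:A}, $b_2$ stays positive on $[h_0,h^*)$. Lemma \ref{lem:cont} now gives a stabilizing pair for each $h\in[h_0,h^*)$. Letting $\eta\to0$ completes (a) and (b).

\emph{Sections.} For a stabilizing triple, Lemma \ref{lem:HB}(i) shows that the roots of $g=h$ are simple and that $V=0$. Hence $E(h)=0$, and Lemma \ref{lem:count} gives \eqref{eq:section}. The set $\cS$ is open and has nonempty convex sections over an interval. A partition of unity selects a point of each section continuously, and $\cS$ retracts along segments onto the resulting curve. So $\cS$ is contractible.
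\end{proof}

The last step of the procedure can also be done with a number of roots that depends neither on the order nor on the delay.

\begin{theorem}\label{thm:seven}
Let $m=0$ and $n\ge2$, and let every nonreal pole have damping ratio at least $1/\sqrt2$. Fix $h\in\cK$ and $h_i>0$. Each of the functions
\[
\lambda_\pm(x)=\sqrt{R_h(x)}\pm h_i/x
\]
has at most one local minimum point $X_\pm$ in $(x_2,\infty)$. The inequalities on $h_d$ in \eqref{eq:section} all follow from at most seven of them. These are the ones with $k=1,2,3$, those of the even-indexed roots next to $X_+$ on either side, and those of the odd-indexed roots next to $X_-$ on either side.
\end{theorem}

\begin{proof}
Here $\kappa=\infty$, and Theorem \ref{thm:main} applies by Lemma \ref{lem:class}. Let $(h,d)$ be the pair given by Lemma \ref{lem:cont}. For $k\ge2$ we have $b_k^2>d^2$, and $(-1)^k(b_k-d)>0$ by interlacing. Hence $b_k=(-1)^k\sqrt{R_h(x_k)}$. The inequalities with $k\ge2$ therefore read $h_d<\lambda_+(x_k)$ for even $k$, and $-h_d<\lambda_-(x_k)$ for odd $k$.

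In the variable $\xi=1/x$, the function $R=R_h$ equals $(1-h^2)\xi+\sum_{l=0}^{n-1}a_l\xi^{-l}$, with $a_l\ge0$ and $a_{n-1}>0$. The second derivative of $\sqrt R$ in $\xi$ has the sign of $2RR''-R'^2$. The derivative of this expression is $2RR'''<0$. So, as functions of $\xi$, the $\lambda_\pm$ are strictly convex and then possibly strictly concave, and they tend to $+\infty$ as $\xi\to0$.

As functions of $x$ they therefore increase, decrease and increase again, where the first part or the first two parts may be absent. The minimum over an increasing sequence is attained at its first term or at a term next to $X_\pm$.
\end{proof}

We give three examples. For the plant $t_1=0.6$, $t_2=0.8$ of \cite{M}, where $h^*\approx2.330$, every $h$ in $(-1,h^*)$ admits a stabilizing controller. The plant
\[
\frac{(1-s)\,e^{-Ls}}{(1-6s)(1+5s)(1+2s)}
\]
has $\Sigma=8$ and can be stabilized by a PID controller exactly when $L<6$.

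The third example shows that the root count alone does not decide stabilizability. Take $e^{-Ls}(1+Ts)^{-2}(1-T's)^{-2}$ with $T/T'$ and $T'/L$ large. The angle $\theta$ rises above $\pi/2$, falls below it and rises again, so $E(0)\ge0$. Yet $\nu=2$ and $\Phi_1>0$, so $\cS$ is empty.

\section{Process transfer function with left half-plane zeros}

Lemma \ref{lem:HB} is not available when the zeros are arbitrary. For stable plants it can be replaced by a condition on the rational function $w=\phi'/\phi$.
\begin{enumerate}
\item[(D)] On the imaginary axis, $\re w>0$ and $\re(w+w'/w)>0$.
\end{enumerate}
This says that the inverse Nyquist curve $\phi(jy)$ has increasing argument and positive curvature. Like (A), it amounts to polynomial inequalities in $x$.

\begin{theorem}\label{thm:stable}
If $\nu=0$ and (A) and (D) hold, then conclusions (b) and (c) of Theorem \ref{thm:main} hold, wherever the zeros lie. For given time constants, (D) holds for all sufficiently large $L$. It also holds whenever all $T_i$ are positive, all $Z_i$ are real and $\sum|Z_i|<L/3$.
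\end{theorem}

\begin{proof}
By (D), the argument $\beta(y)$ of $\phi'(jy)$ increases strictly from $0$, and $\beta-\theta\to0$ as $y\to\infty$. Since $dg/dy=\im\phi'(jy)$, the function $g$ is strictly monotone on each branch $k\pi<\beta<(k+1)\pi$, and it increases on the first. For large $r$, no root of $g=h$ lies between $Y_r$ and the point where $\beta=r\pi$. Hence $N_r\le r$ and $E(h)\le0$.

If $h\in\cK$, then $E(h)=0$, so each open branch contains a root. Thus $-1<h<h^*$, all roots are simple, and the section is \eqref{eq:section}.

Conversely, let $-1<h_0<0$. The pair $(h_0,0)$ is stabilizing, as in Lemma \ref{lem:start}. So $x_1$ and $x_2$ lie on the first two branches for all $h\in[h_0,h^*)$. Letting $h_i\to0$ in \eqref{eq:section} gives $b_1\le0\le b_2$ at $h_0$. For $h\le1$ neither number can vanish, because $\mu(x_k)>1$; hence $b_1<0<b_2$. For $h>1$, \eqref{eq:A} and continuity give $|b_1|<b_2$. Lemma \ref{lem:cont} applies, and we let $h_0\to-1$. Contractibility follows as before.

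As $L\to\infty$ we have $w\to1$ and $w'\to0$ uniformly on the imaginary axis, which gives (D) for large $L$.

For the last claim, let $\zeta=\sum|z_i|<1/3$ and write $w=w_0-w_1$, where $w_0=1+\sum t_i/(1+t_i\sigma)$. By Rolle's theorem, the derivative of $e^\sigma\prod(1+t_i\sigma)$ has only negative zeros. Hence $\re(w_0+w_0'/w_0)\ge1$ on the axis. The terms of $w_0$ lie in one quadrant, so $|w_0'|\le|w_0|^2$. Also $|w_1|\le\zeta$, $|w_1'|\le\zeta^2$, $\re w\ge1-\zeta$ and $|w|\ge(1-\zeta)|w_0|$. From
\[
\frac{w'}{w}=\frac{w_0'}{w_0}+\frac{w_0'w_1}{w_0w}-\frac{w_1'}{w}
\]
we obtain
\[
\re\Big(w+\frac{w'}{w}\Big)\ge1-\zeta-\frac{\zeta+\zeta^2}{1-\zeta}=\frac{1-3\zeta}{1-\zeta}>0 .\qedhere
\]
\end{proof}

We now drop hypotheses (A)--(D). Part (a) of the next theorem is what the procedures of \cite{B,H} lead one to expect. Part (b) shows that it fails for neutral loops.

\begin{theorem}\label{thm:inf}
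\begin{enumerate}
\item[(a)] If $m\le n-2$, then $\cS$ and $\cK$ have finitely many connected components.
\item[(b)] There is a plant with $m=n-1$, $n\le21$, $\nu=1$ and only real negative zeros for which $\cK$, and hence $\cS$, has infinitely many connected components.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
As $y\to\infty$ we have $w(jy)\to1$ and $w'(jy)\to0$. So $g$ has at most $r+c$ monotone branches in $0<y<Y_r$, for a fixed integer $c\ge0$. Thus $E(h)\le c$. Each branch is bounded, so $E(h)\to-\infty$ as $|h|\to\infty$. By Lemma \ref{lem:count}, $h$ is bounded on $\cS$, and $V\le c$ there.

Fix a large $r_0$. Among the first $3(c+1)$ roots beyond $Y_{r_0}$, three consecutive ones give counterclockwise crossings, and $F$ alternates in sign at them. They lie in a fixed interval and are uniformly separated. By \eqref{eq:Hjy}, this bounds $h_d$ and $h_i$.

So $\cS$ lies in a compact box. For parameters in this box, the zeros of $NH$ with $\re\sigma\ge0$ lie in a fixed disc. The complement of $\cS$ in the box is therefore the projection of a compact semianalytic set. Complements of subanalytic sets are subanalytic, and bounded subanalytic sets have finitely many components \cite{BM}. This proves (a).
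\end{proof}

\begin{proof}[Proof of (b)]
We take $P(s)=e^{-6s}/p(s)$ with $p(0)=-1$. We work with $s$ in place of $\sigma$, so that $\phi=e^{6s}p(s)$ and $(h,h_i,h_d)=(K_p,K_i,K_d)$. This change of scale does not affect Lemma \ref{lem:count}.

\emph{Step 1: a reference plant.} Let
\[
p_0(s)=s+1-\frac{2}{(s+1)^2},\qquad\text{so that}\qquad \mu_0(x)=1+x+\frac{12x}{(1+x)^2}.
\]
The subscript $0$ marks the functions of this plant. The function $p_0$ has exactly one zero in the right half-plane. Moreover $g_0=1+6x+O(x^2)$ and $b_0(0)=1$. Appendix A shows that the positive roots of $g_0=1$ are simple, and that there is exactly one for each $l\ge0$, with $l\pi<\theta_0<(l+1)\pi$.

\emph{Step 2: a perturbation.} Let $J$ be the Taylor polynomial of degree $4$ of $(1+s)^{18}$, and let $\Gamma=J/(1+s)^{18}=1+O(s^5)$. For $0<\eta<1$ put
\[
p(s)=p_0(s)+q(s)\,\Gamma(s/\eta),
\]
where $q$ is a real polynomial of degree at most $7$ that is divisible by $s^3$. Then $p=p_0+q+O(s^8)$. So $q$ can be chosen, independently of $\eta$, to give any values to the Taylor coefficients of $\phi$ of orders $3$ to $7$. Since $v=(g^2-1)/24=x/2+\cdots$ is a local coordinate at $x=0$, we can fix $q$ so that
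\begin{equation}\label{eq:jet}
b^2=1-12v^2-23v^3+O(v^4).
\end{equation}

In $\re s\ge0$ we have $|\Gamma|\le c(1+|s|)^{-14}$ and $|\Gamma'|\le c(1+|s|)^{-15}$. Also $|s|/(1+|s|/\eta)\le\eta$. Hence, with constants $c$ independent of $\eta$,
\begin{equation}\label{eq:pert}
|p-p_0|\le\frac{c\,\eta\,|s|^2}{(1+|s|)^{9}},\qquad |p'-p_0'|\le c\,\eta,\qquad |\mu-\mu_0|\le\frac{c\,\eta\,x}{(1+x)^4}.
\end{equation}
Fix a small $\eta$. By Rouch\'e's theorem, $\nu=1$ and the plant has no imaginary pole. Its zeros are at $-1$ and $-\eta$, its order is at most $21$, and $\kappa=1$. Furthermore $\mu=1+x+x\varrho(x)$, where $\varrho$ is continuous and positive on $[0,\infty)$, and
\begin{equation}\label{eq:rho}
\varrho=12u^2-24u^3+O(u^4)\qquad\text{as } u=1/x\to0 .
\end{equation}

\emph{Step 3: a test for $h\in\cK$.} By \eqref{eq:pert}, $g>1$ on an interval $(0,\bar x]$ that does not depend on $\eta$. On $[\bar x,\infty)$ the quantity $|g_0-1|+|dg_0/dy|$ is positive and tends to infinity. The difference $g-g_0$ and its derivative in $y$ are uniformly $O(\eta)$, and so is $\theta-\theta_0$. The roots of Step 1 therefore persist one for one, and no others appear in $[\bar x,\infty)$. The same is true for $g=h$ with $h$ close to $1$.

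Let $h=\sqrt{1+24v}$ with $0<v\le v_0$ and $v_0$ small. Then $g=h$ has one simple root $x_1$ near $0$, and simple roots $x_k=y_k^2$ with
\[
(k-2)\pi<\theta(y_k)<(k-1)\pi\qquad(k\ge2).
\]
It has no other positive roots. The roots with $k\ge2$ are continuous on $0\le v\le v_0$. Uniformly in $v$, we have $y_k\to\infty$ and $y_{k+2}-y_k\to\pi/3$.

Thus $E(h)=0$, and the section is \eqref{eq:section}. Since $yb=\sqrt\mu\sin\theta$, we have $(-1)^kb_k>0$ for $k\ge2$. Also $|b_k|\to1$, and $0<b_1<1$ by \eqref{eq:jet}. We claim that
\begin{equation}\label{eq:test}
h\in\cK\iff b_k>b_1\ \text{ for every even } k .
\end{equation}
Necessity follows from $b_1+h_i/x_1<h_d<b_k+h_i/x_k$. For sufficiency, choose $h_d$ between $b_1$ and the infimum of the $b_k$ with $k$ even, and then choose $0<h_i<x_1(h_d-b_1)$.

\emph{Step 4: both outcomes occur for arbitrarily small $v$.} With $u_k=1/x_k$ we have $b_k^2=1+\varrho(x_k)-24vu_k$. By \eqref{eq:jet} and \eqref{eq:rho},
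\begin{equation}\label{eq:gap}
b_k^2-b_1^2=12(u_k-v)^2-v^3-24(u_k^3-v^3)+O(u_k^4+v^4).
\end{equation}
For each large even $k$, the intermediate value theorem gives a $v$ with $u_k=v$. These values tend to $0$ as $k\to\infty$. At them the right side of \eqref{eq:gap} is $-v^3+O(v^4)<0$, so $h\notin\cK$.

Similarly, for each large even $l$ there is a $v$ with $v=(u_l+u_{l+2})/2$, and these values also tend to $0$. Since $(u_l-u_{l+2})/2\sim(\pi/3)v^{3/2}$ and $\pi/3>1$, we then have
\[
\Delta_k:=|u_k-v|\ge v^{3/2}\qquad\text{for every even } k .
\]
As $u_k$ and $v$ tend to $0$ under this constraint, both $u_k^3-v^3=O(\Delta_kv^2+\Delta_k^3)$ and $u_k^4+v^4=O(v^4+\Delta_k^4)$ are $o(\Delta_k^2)$. Hence there is a fixed $\bar u>0$ such that, for small $v$, the right side of \eqref{eq:gap} is at least $10\Delta_k^2$ whenever $u_k\le\bar u$. The remaining even-indexed roots lie in a fixed compact subset of $(0,\infty)$. There $\varrho$ is bounded below by a positive constant, so $b_k>1>b_1$ for small $v$. By \eqref{eq:test}, $h\in\cK$.

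So points of $\cK$ and points outside $\cK$ both accumulate at $h=1$ from the right. This proves (b).
\end{proof}

\section{Conclusions}

Under hypotheses (A)--(C), PID stabilizability is decided by the number of unstable poles and the signs of $\Phi_1$ and $\Phi_2$. The exact gain range then requires only the first positive critical point of $g$, whatever the order of the plant. The same range is valid for stable plants that satisfy (A) and (D). No closed form is claimed outside these classes. By Theorem \ref{thm:inf}, no procedure can return the exact gain range of every plant \eqref{eq:plant} as a finite list of intervals.

\appendix
\section{Roots for the reference plant}

For the plant of Step 1,
\[
\theta_0=6y-2\arctan y-\arctan\frac{y(3-x)}{1+3x},\qquad
\frac{d\theta_0}{dy}=6-\frac{2}{1+x}-\frac{3-12x-3x^2}{(1+x)^3+12x}\ge1 .
\]
Put $a=1+12/(1+x)^2$ and $\gamma=\arccos\mu_0^{-1/2}\in[0,\pi/2)$. Then
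\[
g_0-1=\sqrt{\mu_0}\,(\cos\theta_0-\cos\gamma).
\]
We have $\mu_0'=1+12(1-x)/(1+x)^3\ge5/9$, and
\[
\frac{d\gamma}{dy}=\frac{\mu_0'}{\mu_0\sqrt a}
=\Big(1-\frac{24x}{(1+x)^3+12(1+x)}\Big)\frac{\sqrt a}{\mu_0}>0 .
\]
On $0\le x\le1/5$, the derivative $d\theta_0/dy$ increases and $d\gamma/dy$ decreases. For $x\ge1/5$, we have $d\theta_0/dy>3$ and $d\gamma/dy\le\sqrt{13}/\mu_0(1/5)<2$. So the derivative of $\theta_0-\gamma$, which equals $1-\sqrt{13}$ at the origin, changes sign exactly once.

Consequently $\theta_0-\gamma$ stays above $-\pi/2$, and for $y>0$ it takes each of the values $0,2\pi,4\pi,\dots$ exactly once. Likewise $\theta_0+\gamma$ takes each of the values $2\pi,4\pi,\dots$ exactly once. In both cases the derivative is positive at these points. They are all the positive roots of $g_0=1$, and they are simple. There is one in each interval $l\pi<\theta_0<(l+1)\pi$. At each root the distance of $\theta_0$ from $\pi\mathbb Z$ is $\gamma$, which is at least its positive value at the first root.

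\end{document}
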